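\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Replay can provably turn zero forgetting into maximal forgetting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A continual learner is commonly protected against forgetting by replaying a few stored samples while it trains on a new task. Mahdaviyeh et al.\ (2025) showed that this can backfire in noiseless continual linear regression: an adversarially chosen sample can make forgetting catastrophic, and randomly chosen samples can raise its expectation. We determine how large the harm can be and when it occurs. For every buffer size, we construct $T$ Gaussian tasks on which the learner without replay recovers the target exactly, while every nonempty replay schedule, even the best one in hindsight, has expected forgetting $1-O(T^{-1/2})$. This rate is optimal. For two tasks in $\R^d$, replay of $m$ random samples can be harmful exactly when $1\le m\le d-2$. It can raise expected forgetting from $\phi$ to order $\min\{1,\sqrt{m\phi}\}$ and no further, and we find the sharp constant as $\phi\to0$. Finally, we prove that random replay is benign for all targets and all buffer sizes if and only if this is true for a single replayed sample. That happens exactly when an explicit one-dimensional integral, determined by the principal angles between the two tasks, is nonpositive.
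\end{abstract}

\section{Introduction}

A system that learns tasks one after another tends to lose what it learned earlier \citep{mccloskey89}. Sample replay is among the most widely used remedies. The learner keeps a small buffer of old examples and fits them together with each new task \citep{rolnick19,chaudhry19}. The remedy looks especially safe when the data are noiseless and one model solves all the tasks, since each stored example is then a correct constraint on that model.

\citet{mahdaviyeh25} showed that it is not safe, even for linear regression. Their worst case result (Theorem 3.2) gives $T$ tasks and one adversarially selected sample whose replay raises forgetting from $O(1/T)$ to a constant. Their average case result (Theorem 3.5) removes the adversarial selection. It gives two Gaussian tasks in $\R^d$ for which replay of $m$ random samples increases expected forgetting, provided that $d>120$ and $15m<d-1<m^m/97$. The increase certified by the proof is a factor of $1+O(m/d)$. They also treat $d=3$, $m=1$, and they ask for necessary and sufficient conditions under which replay is always benign.

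These results leave room for optimism. Large harm might require a badly chosen buffer, and a good selection rule might always avoid it. We first show that both hopes fail. There are Gaussian task sequences on which the learner without replay ends with no error at all, while \emph{every} way of replaying between $1$ and $m$ samples per task ends with nearly the largest possible forgetting.

We then return to two tasks and sharpen the average case theorem. We find the exact range of buffer sizes for which random replay can hurt, and we prove matching upper and lower bounds on the harm. In particular, for each buffer size in that range, the ratio between forgetting with and without replay is unbounded.

Lastly, we answer the question about benign replay for two tasks and random selection. If some buffer size is harmful for some target, then one sample is already harmful, for a target that we identify. This reduces the question to the sign of a single integral.

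\section{Background and Setup}

\subsection{Background}

The model is due to \citet{evron22}, who observed that fitting jointly realizable linear tasks in sequence applies a product of orthogonal projections to the parameter error. For a target of unit norm, they showed that the loss on the first of two tasks is governed by the principal angles between the tasks and is at most $1/4$. They also showed that over $T$ tasks forgetting can reach $1-O(T^{-1/2})$. We work throughout in the average case version of this model, with replay, as formulated by \citet{mahdaviyeh25}.

\subsection{General Setup}

\begin{assumption}[Gaussian tasks]
Task $t$ is a subspace $U_t\subset\R^d$ of dimension $k_t<d$, with orthonormal basis $W_t\in\R^{d\times k_t}$. It supplies $n_t\ge k_t$ samples $x=W_tz$ with $z\sim N(0,\id/k_t)$. All samples are independent.
\end{assumption}

\begin{assumption}[Realizability]
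Every label equals $\ip{x}{w^*}$, for a common target $w^*\in U_1+\dots+U_T$ with $\|w^*\|=1$.
\end{assumption}

Forgetting scales with $\|w^*\|^2$, so the normalization loses nothing.

\paragraph{Learning Procedure.}
Let $\Pi_t$ be the orthogonal projection onto $U_t$, and let $P_t=\id-\Pi_t$. The learner starts at $w_0=0$. At task $t$ it moves to the nearest point that fits the training data, which is the limit of gradient descent. The samples of task $t$ span $U_t$ almost surely. Hence, without replay, the error $e_t=w^*-w_t$ satisfies $e_0=w^*$ and $e_t=P_te_{t-1}$.

\paragraph{Replay.}
A \emph{schedule of capacity $m$} is a list $\cR=(R_2,\dots,R_T)$, where $R_t$ is a set of indices of samples from tasks $1,\dots,t-1$ and $1\le|R_t|\le m$. At task $t$ the learner also fits the samples indexed by $R_t$. Its error satisfies $\tilde e_1=e_1$ and $\tilde e_t=\tilde P_t\tilde e_{t-1}$, where $\tilde P_t$ projects onto the orthogonal complement of the span of $U_t$ and the replayed samples. A schedule may use samples that it dropped earlier, so this is more permissive than an actual buffer.

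The squared loss of an error vector $e$ on $k_t$ fresh samples of task $t$ has expectation $\|\Pi_te\|^2$. This leads to the following definition.

\begin{definition}[Forgetting]
The forgetting of a schedule is
\[
F(\cR)=\frac1{T-1}\sum_{t=1}^{T-1}\|\Pi_t\tilde e_T\|^2\in[0,1].
\]
It is a function of the training samples. When $T=2$ and $m\le n_1$, we write $F_m$ for the expected forgetting when $m$ samples of the first task are chosen uniformly without replacement. We write $F_0=\|\Pi_1P_2P_1w^*\|^2$ for the forgetting without replay.
\end{definition}

\paragraph{Principal Angles.}
For two tasks, let $1\ge\lambda_1\ge\dots\ge\lambda_k>0$ be the nonzero eigenvalues of $\Pi_1P_2\Pi_1$, with orthonormal eigenvectors $u_1,\dots,u_k\in U_1$. Here $k=k_1-\dim(U_1\cap U_2)$, and $\lambda_i$ is the squared sine of the angle between $u_i$ and $U_2$. If $k=0$ nothing is ever forgotten, so we assume $k\ge1$. We put
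\[
\rho_i=\frac{\lambda_i}{\lambda_k},\qquad\text{and, if }\lambda_k<1,\qquad w^\circ=\frac{P_1P_2u_k}{\|P_1P_2u_k\|}.
\]

\section{How Much Replay Can Increase Forgetting, and When}

We treat long sequences first, then pairs of tasks, and then the conditions for benign replay. The proofs are in the appendix.

\subsection{Long Sequences: From Exact Recovery to Maximal Forgetting under Every Schedule}

\begin{theorem}[Every schedule fails]\label{thm:long}
Let $m\ge1$, $L\ge2$ and $T\ge4L$ be integers. Let $K=m\lceil256L^2\ln T\rceil$ and $d\ge2m+2+(L+1)K$. For every unit vector $w^*\in\R^d$ there are $T$ tasks, with $n_t=k_t$, such that $w_T=w^*$ almost surely without replay, whereas
\begin{equation}\label{eq:long}
\E\Big[\min_{\cR}F(\cR)\Big]\ \ge\ 1-\frac{14}{L}-\frac{3L}{T}.
\end{equation}
The minimum is over all schedules of capacity $m$. If instead $K=m(L^2+2)$, the same statement holds with $\min_{\cR}\E[F(\cR)]$ on the left of \eqref{eq:long}.
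\end{theorem}

The minimum in \eqref{eq:long} is inside the expectation. The bound therefore covers every selection rule, including one that knows $w^*$ and all future data. The second statement covers rules that are independent of the sample values, such as reservoir sampling. For these rules, and for any fixed $\delta>0$, dimension $O_\delta(m)$ suffices to force forgetting $1-\delta$ for all large $T$.

For $T\ge100$, the choice $L=\lceil2\sqrt T\rceil$ gives expected forgetting at least $1-14/\sqrt T$ in dimension $O(mT^{3/2}\log T)$. No construction has a better rate.

\begin{proposition}\label{prop:ceiling}
For all $T\ge2$, all tasks and all schedules, $F(\cR)\le1-1/(4\sqrt T)$.
\end{proposition}

The construction has three phases. In the first, all tasks are tiny perturbations of one subspace, so the learner without replay barely moves. A replayed sample, however, is nearly a linear combination of the current samples, and fitting both imposes the direction in which they differ as a full constraint. We arrange the perturbations so that any choice of up to $m$ old samples exposes the same direction, together with some harmless ones. Turning this direction slowly carries the error of the replay learner from $w^*$ to an orthogonal vector.

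The second phase repeats one task many times. The third slowly turns the error of the replay learner into the subspace of the repeated task. These tasks have high rank, so $m$ of their samples reveal little about the one direction that matters. The last task also contains the remaining error of the learner without replay, which then vanishes. Slow rotation and a frequently repeated task are ideas from the lower bound of \citet{evron22}. The new elements are a rotation that only the replay learner undergoes, and robustness to the choice of samples.

Compared with Theorem 3.2 of \citet{mahdaviyeh25}, the gap grows from $O(1/T)$ versus a constant to $0$ versus $1-o(1)$, and the worst choice of samples is replaced by the best choice. The price is a larger dimension, since their example lives in $\R^3$, and the use of very small angles. They also observe that replay is benign when there is no forgetting without it. Theorem~\ref{thm:long} shows that, for long sequences, it is not enough for this hypothesis to hold at the final time.

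\subsection{Two Tasks: The Sharp Cost of Random Replay}

Define
\[
\kappa_m=\sqrt{\frac\pi8}\;\E\sqrt{\chi^2_m}=\frac{\sqrt\pi}{2}\,\frac{\Gamma((m+1)/2)}{\Gamma(m/2)},
\]
so that $\kappa_1=1/2$ and $\kappa_m\le\sqrt{\pi m/8}$. Let $\Phi_{m,d}(\phi)$ be the supremum of $F_m$ over all pairs of tasks in $\R^d$ with $F_0\le\phi$. By rotation invariance, it does not depend on the unit vector $w^*$.

\begin{theorem}[Random replay]\label{thm:two}
Let $d\ge3$ and let $w^*\in\R^d$ be any unit vector.
\begin{enumerate}
\item[(a)] There is a single pair of tasks such that
\[
F_m>\frac{d-1}{d-1-m}\,F_0>0\qquad\text{for all }1\le m\le d-2.
\]
If $m\ge d-1$, then $F_m=0$ for every pair.
\item[(b)] Every pair of tasks and every $m\ge1$ satisfy
\[
F_m\le\min\big\{1/4,\ F_0+\kappa_m\sqrt{F_0}\big\}.
\]
\item[(c)] For all $1\le m\le d-2$ and $\phi>0$,
\[
\tfrac1{50}\min\{1,\sqrt{m\phi}\}\le\Phi_{m,d}(\phi)\le\tfrac65\min\{1,\sqrt{m\phi}\},
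\qquad\text{and}\qquad
\lim_{\phi\downarrow0}\frac{\Phi_{m,d}(\phi)}{\sqrt\phi}=\kappa_m .
\]
\item[(d)] With $m=d-1-\lceil\sqrt d\rceil$, there are pairs of tasks for which $F_0\to0$ and $F_m\to1/4$ as $d\to\infty$.
\end{enumerate}
\end{theorem}

Part (a) removes every avoidable restriction on $m$ and $d$ from Theorem 3.5 of \citet{mahdaviyeh25}. Parts (b) and (c) show that the ratio $F_m/F_0$ can be arbitrarily large, and that constant harm requires $m$ of order at least $1/F_0$. By part (d), random replay can take a pair with vanishing forgetting to the two-task maximum.

The lower bounds use the task pair of \citet{mahdaviyeh25}, with the dimension of the first task adapted to $m$. We compute its expected forgetting exactly in terms of two chi-square variables. The upper bound shows that no other arrangement of principal angles is worse to leading order as $\phi\to0$.

\subsection{Exactly When Random Replay Is Benign}

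Call a pair of tasks \emph{benign} if $F_m\le F_0$ for every target and every buffer size $m$. For $x\in(0,\infty)^n$ with $n\ge3$, define
\begin{equation}\label{eq:Delta}
\Delta(x)=\frac14\int_0^\infty t\,\prod_{j=1}^n(1+tx_j)^{-1/2}\,\sum_{j=1}^n\frac{x_j(x_j-2)}{1+tx_j}\,dt .
\end{equation}
The integral converges absolutely. Let $\rho=(\rho_1,\dots,\rho_k,1,1)\in\R^{k+2}$.

\begin{theorem}[One sample decides]\label{thm:benign}
For any pair of tasks, the following are equivalent.
\begin{enumerate}
\item[(i)] The pair is benign.
\item[(ii)] $F_1\le F_0$ for every target.
\item[(iii)] $\Delta(\rho)\le0$.
\end{enumerate}
If they fail, then $\lambda_k<1$, and the target $w^\circ$ has $F_1=(1+\Delta(\rho))F_0>F_0$.
\end{theorem}

Only the ratios of the $\lambda_i$ enter. Thus it is the spread of the principal angles, and not their size, that makes replay harmful. For example, when $k=2$ we have $\Delta(\rho)=\sqrt{\rho_1}/2-1$, so the pair is benign exactly when $\lambda_1\le4\lambda_2$.

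The proof shows that, for each principal direction, $m$ samples act like one sample applied to a random spectrum that interlaces the original one. We then prove that this change of spectrum cannot turn a nonpositive $\Delta$ into a positive one. The same method gives closed-form tests for each buffer size.

\begin{proposition}\label{prop:tests}
Let $1\le m<k$.
\begin{enumerate}
\item[(a)] If $\sum_{j=1}^{k-m}(\rho_j-1)^2\le k+2$, then $F_m\le F_0$ for every target.
\item[(b)] If $\sum_{j=m}^{k}(\rho_j-1)^2\ge k+2+4(\rho_m-1)$, then $F_m>F_0$ for the target $w^\circ$.
\end{enumerate}
In particular, let $\omega=\big(\sum_j(\rho_j-1)^2\big)^{1/2}$. The pair is benign if $\omega\le\sqrt{k+2}$, and it is not benign if $\omega\ge2+\sqrt{k+6}$.
\end{proposition}

So every pair with $\lambda_1\le2\lambda_k$ is benign, however close the tasks are. Proposition 3.6 of \citet{mahdaviyeh25} assumes $\|P_2P_1\|_{\rm op}\le1/\sqrt2$ and shows that replay does not hurt on average over a Gaussian target. Their hypothesis implies $\lambda_k\ge1/2$ (Appendix~\ref{app:coords}). Under it, therefore, $F_m\le F_0$ holds for each individual target. The constants $2$ and $1/\sqrt2$ cannot be improved uniformly in the dimension, because the spectrum $(1,\dots,1,\lambda)$ with any $\lambda<1/2$ satisfies (b) with $m=1$ once $k$ is large.

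\section{Related Work}

The closest work is \citet{mahdaviyeh25}, whose setting and two-task construction we use. For learning without replay, \citet{evron22} analyze arbitrary, cyclic and random task orders, and \citet{evron26} obtain better rates for random orders. \citet{chen22} prove memory lower bounds for continual learning in a PAC model. Theorem~\ref{thm:long} is of a different kind from those bounds, since its tasks are solved by a learner that stores no samples.

Several papers compute the error of replay for isotropic Gaussian features and task-dependent targets. \citet{banayeeanzade25} study the roles of model size and buffer size. \citet{deng25} compare concurrent and sequential rehearsal. \citet{he26} find that a difference of parameter errors can be non-monotonic in the buffer size. \citet{ding26} study full replay in a feature learning model. None of these models has the task subspaces whose relative position drives our results.

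By Lemma~\ref{lem:coords}, $F_m$ equals the risk of noiseless minimum-norm interpolation from $m$ Gaussian samples with covariance eigenvalues $\lambda_1,\dots,\lambda_k$. High-dimensional approximations of this risk and of related random projections are given by \citet{hastie22} and \citet{derezinski20}. Theorem~\ref{thm:benign} requires the exact sign of a difference at every finite size, which such approximations do not supply. Our tools are classical. They are the rotation and Schur complement arguments of Wishart theory \citep{muirhead82}, Laplace transforms for ratios of quadratic forms \citep{magnus86}, and a single sign change argument in the style of \citet{karlin68}.

\section{Conclusion}

Over long sequences, replay can turn exact recovery into nearly maximal forgetting, and no choice of samples prevents it. For two tasks, the worst effect of random replay follows a square-root law, and one integral decides whether there is any harm.

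Several questions remain. Our long sequences rely on training to convergence on nearly parallel tasks, and we do not know how much harm survives a limited number of gradient steps. We also do not know the smallest dimension in which Theorem~\ref{thm:long} holds. For two tasks, the set of harmful buffer sizes contains $1$ whenever it is nonempty, and it would be interesting to know whether it is always an interval.

\begin{thebibliography}{99}

\bibitem[Banayeeanzade et~al.(2025)]{banayeeanzade25}
M.~Banayeeanzade, M.~Soltanolkotabi, and M.~Rostami. Theoretical insights into overparameterized models in multi-task and replay-based continual learning. \emph{Transactions on Machine Learning Research}, 2025.

\bibitem[Chaudhry et~al.(2019)]{chaudhry19}
A.~Chaudhry, M.~Rohrbach, M.~Elhoseiny, T.~Ajanthan, P.~K. Dokania, P.~H.~S. Torr, and M.~Ranzato. On tiny episodic memories in continual learning. arXiv:1902.10486, 2019.

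\bibitem[Chen et~al.(2022)]{chen22}
X.~Chen, C.~Papadimitriou, and B.~Peng. Memory bounds for continual learning. In \emph{FOCS}, pp.~519--530, 2022.

\bibitem[Davidson and Szarek(2001)]{davidson01}
K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~I, pp.~317--366, 2001.

\bibitem[Deng et~al.(2025)]{deng25}
J.~Deng, Q.~Wu, P.~Ju, S.~Lin, Y.~Liang, and N.~Shroff. Unlocking the power of rehearsal in continual learning: A theoretical perspective. In \emph{ICML}, 2025.

\bibitem[Derezi\'nski et~al.(2020)]{derezinski20}
M.~Derezi\'nski, F.~Liang, Z.~Liao, and M.~W. Mahoney. Precise expressions for random projections: Low-rank approximation and randomized Newton. In \emph{NeurIPS}, 2020.

\bibitem[Ding et~al.(2026)]{ding26}
M.~Ding, J.~Xu, and K.~Ji. Provable effects of data replay in continual learning: A feature learning perspective. In \emph{AISTATS}, PMLR 300, pp.~1072--1080, 2026.

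\bibitem[Evron et~al.(2022)]{evron22}
I.~Evron, E.~Moroshko, R.~Ward, N.~Srebro, and D.~Soudry. How catastrophic can catastrophic forgetting be in linear regression? In \emph{COLT}, PMLR 178, pp.~4028--4079, 2022.

\bibitem[Evron et~al.(2026)]{evron26}
I.~Evron, R.~Levinstein, M.~Schliserman, U.~Sherman, T.~Koren, D.~Soudry, and N.~Srebro. From continual learning to SGD and back: Better rates for continual linear models. In \emph{ALT}, PMLR 313, 2026.

\bibitem[Hastie et~al.(2022)]{hastie22}
T.~Hastie, A.~Montanari, S.~Rosset, and R.~J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. \emph{Annals of Statistics}, 50(2):949--986, 2022.

\bibitem[He et~al.(2026)]{he26}
J.~He, L.~Bai, and X.~Yang. Understanding the role of rehearsal scale in continual learning under varying model capacities. arXiv:2602.20791, 2026.

\bibitem[Karlin(1968)]{karlin68}
S.~Karlin. \emph{Total Positivity}, vol.~I. Stanford University Press, 1968.

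\bibitem[Magnus(1986)]{magnus86}
J.~R. Magnus. The exact moments of a ratio of quadratic forms in normal variables. \emph{Annales d'\'Economie et de Statistique}, 4:95--109, 1986.

\bibitem[Mahdaviyeh et~al.(2025)]{mahdaviyeh25}
Y.~Mahdaviyeh, J.~Lucas, M.~Ren, A.~S. Tolias, R.~Zemel, and T.~Pitassi. Replay can provably increase forgetting. arXiv:2506.04377, 2025. Also in \emph{CoLLAs}, PMLR 330, pp.~15--42. Theorem numbers refer to the arXiv version.

\bibitem[McCloskey and Cohen(1989)]{mccloskey89}
M.~McCloskey and N.~J. Cohen. Catastrophic interference in connectionist networks: The sequential learning problem. \emph{Psychology of Learning and Motivation}, 24:109--165, 1989.

\bibitem[Muirhead(1982)]{muirhead82}
R.~J. Muirhead. \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.

\bibitem[Rolnick et~al.(2019)]{rolnick19}
D.~Rolnick, A.~Ahuja, J.~Schwarz, T.~Lillicrap, and G.~Wayne. Experience replay for continual learning. In \emph{NeurIPS}, 2019.

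\end{thebibliography}

\appendix

\section{Additional Background and Formulas}

\subsection{Gaussian Facts}

We use the following standard facts.
\begin{enumerate}
\item[(G1)] If $X\sim\chi^2_m$ and $p,t\ge0$, then $\E[X^pe^{-tX/2}]=\E[X^p]\,(1+t)^{-m/2-p}$.
\item[(G2)] If $H$ is a $K\times r$ standard Gaussian matrix and $K>r+1$, then $\E(H^\top H)^{-1}=\id/(K-r-1)$ \citep{muirhead82}.
\item[(G3)] Let $H$ be a $K\times m$ standard Gaussian matrix with $K\ge m$, and let $g\sim N(0,\id_m)$. For $u>0$, each of the events $s_{\min}(H)<\sqrt K-\sqrt m-u$ and $\|g\|>\sqrt m+u$ has probability at most $e^{-u^2/2}$. The first bound is Theorem II.13 of \citet{davidson01}, and the second is Gaussian concentration.
\end{enumerate}

\subsection{Two Tasks in Principal Coordinates}\label{app:coords}

Let $A=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$, and let $\one_i$ be the $i$th standard basis vector. Define $r\in\R^k$ by $r_i=\ip{u_i}{P_2P_1w^*}$. For a $k\times m$ standard Gaussian matrix $G$ with $1\le m<k$, put
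\[
M=\id-AG(G^\top AG)^{-1}G^\top,\qquad c_i(m)=\E\|M\one_i\|^2 .
\]
The matrix $A^{-1/2}MA^{1/2}$ is an orthogonal projection, so $M$ is bounded.

\begin{lemma}\label{lem:coords}
We have $r_i=\sqrt{\lambda_i(1-\lambda_i)}\,z_i$ for some $z$ with $\|z\|\le1$. If $\lambda_k<1$, then $w^\circ\in U_1+U_2$, and for this target one can take $z=\one_k$. Moreover, $F_0=\|r\|^2$, $F_m=0$ for $m\ge k$, and
\begin{equation}\label{eq:diag}
F_m=\E\|Mr\|^2=\sum_{i=1}^kc_i(m)\,r_i^2\qquad(1\le m<k).
\end{equation}
\end{lemma}

\begin{proof}
Since $\Pi_1P_2u_i=\lambda_iu_i$, we have $P_1P_2u_i=P_2u_i-\lambda_iu_i\in U_1+U_2$. These vectors are mutually orthogonal and have squared norms $\lambda_i(1-\lambda_i)$. As $r_i=\ip{P_1P_2u_i}{w^*}$, the first two claims follow from Bessel's inequality and the definition of $w^\circ$.

The space $U_1$ is the orthogonal sum of $U_1\cap U_2$ and $\spn\{u_i\}$. The final error is orthogonal to $U_2$, with or without replay, so only its coordinates along the $u_i$ count. In particular $F_0=\|r\|^2$.

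Let $U=[u_1,\dots,u_k]$ and $V=P_2U$, so that $V^\top V=U^\top V=A$ and $V^\top e_1=r$. The replayed samples are independent Gaussians. After applying $P_2$ and rescaling, they are the columns of $VG$. If $m\ge k$, they span $P_2U_1$ almost surely, and nothing is forgotten. Otherwise
\[
\tilde P_2=P_2-VG(G^\top AG)^{-1}G^\top V^\top,
\]
which gives $U^\top\tilde e_2=Mr$. For a diagonal matrix $D$ of signs, replacing $G$ by $DG$ preserves its law and replaces $M$ by $DMD$. Hence $\E[M^\top M]$ is diagonal, which proves \eqref{eq:diag}.
\end{proof}

The vector $y=P_2u_k$ satisfies $\|P_1P_2y\|^2=(1-\lambda_k)\|y\|^2$. Thus $\|P_2P_1\|_{\rm op}^2\ge1-\lambda_k$, as used after Proposition~\ref{prop:tests}.

\subsection{Reducing Many Samples to One}

\begin{lemma}\label{lem:reduce}
Fix $i$ and $1\le m<k$. There are random numbers $\mu_1\ge\dots\ge\mu_{k-m}$ with
\begin{equation}\label{eq:interlace}
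\lambda_k\le\mu_j\le\lambda_j,\qquad\text{and also}\quad\mu_j\ge\lambda_{j+m-1}\ \text{ if }i=k,
\end{equation}
such that
\begin{equation}\label{eq:chi}
c_i(m)=\E\,\frac{Z^2+XZ'}{(\lambda_iX+Z)^2},\qquad Z=\sum_j\mu_j\xi_j,\quad Z'=\sum_j\mu_j^2\xi_j .
\end{equation}
Here $X\sim\chi_m^2$, the $\xi_j\sim\chi^2_1$, and $\mu$ are independent. Furthermore,
\begin{equation}\label{eq:nu}
c_i(m)=1+m\,\E\,\Delta(\nu),\qquad
\nu=\Big(\frac{\mu_1}{\lambda_i},\dots,\frac{\mu_{k-m}}{\lambda_i},\underbrace{1,\dots,1}_{m+2}\Big)\in\R^{k+2}.
\end{equation}
\end{lemma}

\begin{proof}
The matrix $M$ is unchanged when $G$ is multiplied on the right by an orthogonal matrix. Choose one, depending only on row $i$, that turns this row into $(\sqrt X,0,\dots,0)$. The other rows form a standard Gaussian matrix $[g\ H]$ that is independent of $X$, where $g\in\R^{k-1}$ and $H$ has $m-1$ columns. Let $B$ be $A$ with row and column $i$ deleted, and put
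\[
S=B-BH(H^\top BH)^{-1}H^\top B,\qquad Z=g^\top Sg .
\]
When $m=1$, this means $S=B$. We have
\[
G^\top AG=\begin{pmatrix}\lambda_iX+g^\top Bg&g^\top BH\\ H^\top Bg&H^\top BH\end{pmatrix},
\qquad
(G^\top AG)^{-1}\one_1=\frac1{\lambda_iX+Z}\begin{pmatrix}1\\-(H^\top BH)^{-1}H^\top Bg\end{pmatrix}.
\]
Since $G^\top\one_i=\sqrt X\,\one_1$, it follows, listing coordinate $i$ first, that
\[
M\one_i=\frac1{\lambda_iX+Z}\begin{pmatrix}Z\\-\sqrt X\,Sg\end{pmatrix}.
\]
Now $S=B^{1/2}QB^{1/2}$, where $Q$ is an orthogonal projection of rank $k-m$. The nonzero eigenvalues $\mu_j$ of $S$ are therefore those of the compression of $B$ to the range of $Q$. Cauchy interlacing gives \eqref{eq:interlace}. Conditioning on $H$ and diagonalizing $S$ gives \eqref{eq:chi}.

Subtracting $1$ from \eqref{eq:chi} yields
\[
c_i(m)-1=\E\,\frac{X\sum_{j\le k-m}\nu_j(\nu_j-2)\xi_j-X^2}{\big(X+\sum_{j\le k-m}\nu_j\xi_j\big)^2}.
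\]
Each term of this fraction is bounded given $\mu$, so we may apply the identity
\begin{equation}\label{eq:laplace}
y^{-2}=\frac14\int_0^\infty te^{-ty/2}\,dt
\end{equation}
to the denominator and integrate term by term. By (G1) and $\E X^2=m(m+2)$, the conditional expectation given $\mu$ is
\[
\frac m4\int_0^\infty t\,(1+t)^{-(m+2)/2}\prod_{j\le k-m}(1+t\nu_j)^{-1/2}
\Big[\sum_{j\le k-m}\frac{\nu_j(\nu_j-2)}{1+t\nu_j}-\frac{m+2}{1+t}\Big]dt .
\]
This equals $m\Delta(\nu)$.
\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:long}}

\paragraph{Construction.}
Choose unit vectors $f,c$ and subspaces
\[
\cA=\spn\{a_1,\dots,a_m\},\qquad \cB=\spn\{b_2,\dots,b_m\},\qquad D_0,\dots,D_L,
\]
where the displayed bases are orthonormal and each $D_s$ has dimension $K$. Take all of these to be orthogonal to one another and to $w^*$. This uses $2m+2+(L+1)K$ dimensions. Let $\theta=\pi/(2L)$, and for $0\le s\le L$ set
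\begin{align*}
\bar p_s&=\cos(s\theta)\,w^*+\sin(s\theta)\,f,& p_s&=-\sin(s\theta)\,w^*+\cos(s\theta)\,f,\\
q_s&=\cos(s\theta)\,f+\sin(s\theta)\,c,& v_s&=-\sin(s\theta)\,f+\cos(s\theta)\,c .
\end{align*}
Let $C_s=\spn\{v_s\}\oplus D_s$. For a small $\tau\in(0,1)$, put $\eta_s=\tau^{2(L-s)+1}$. Define linear maps on $\cA$ by $J_0=0$ and, for $1\le s\le L$,
\[
J_sa_1=\eta_sp_s,\qquad J_sa_j=\tau\eta_sb_j\quad(2\le j\le m).
\]
The tasks are as follows.
\begin{itemize}
\item Phase 1: $U_{s+1}=(\id+J_s)\cA$ for $0\le s\le L$.
\item Phase 2: $U_t=C_0$ for $L+2\le t\le T-L$. There are $T-2L-1$ such tasks.
\item Phase 3: $U_{T-L+s}=C_s$ for $1\le s<L$, and $U_T=C_L+\spn\{e_{T-1}\}$.
\end{itemize}
The vector $e_{T-1}=P_{T-1}\cdots P_1w^*$ is deterministic, so the subspaces do not depend on the samples.

\paragraph{Forgetting without replay.}
Since $e_{T-1}\in U_T$, we have $e_T=0$. Thus $w^*=w_T\in U_1+\dots+U_T$, which also verifies realizability. As $\tau\to0$, the subspaces of Phase 1 tend to $\cA$. Because $w^*$ is orthogonal to $\cA$ and to every $C_s$, we get $e_{T-1}\to w^*$. Hence $U_T$ tends to $C_L\oplus\spn\{w^*\}$.

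\paragraph{The limit with replay.}
Rescaling a sample does not change any span. We may therefore generate the samples from standard Gaussian coefficients that do not depend on $\tau$. In Phase 1, use the basis obtained by normalizing the orthogonal vectors $a_j+J_sa_j$. A sample of $U_{s+1}$ then has the form $(\id+J_s)x(\tau)$, where $x(\tau)\in\cA$ converges to a standard Gaussian vector $x(0)$ of $\cA$. A sample of $C_s$ has the form $gv_s+h$, where $g\in\R$ and $h\in D_s$ are independent standard Gaussians.

Almost surely, every $x(0)$ has nonzero first coordinate, any $m$ or fewer of the $x(0)$ are linearly independent, and any $m$ or fewer of the $h$ are linearly independent. Fix such an outcome and a schedule $\cR$. We show that each $\tilde P_t$ converges as $\tau\to0$. We use the fact that if finitely many vectors converge to linearly independent limits, then the projection onto their span converges to the projection onto the span of the limits.

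Consider task $s+1$ of Phase 1, with $s\ge1$. The replayed samples are $(\id+J_{s_l})x^{(l)}$ for $l=1,\dots,r$, where $1\le r\le m$ and $s_l<s$. Modulo $U_{s+1}$, sample $l$ is a nonzero multiple of
\[
y^{(l)}=\frac{(J_s-J_{s_l})x^{(l)}}{\eta_sx^{(l)}_1}=p_s+\tau\zeta^{(l)}+O(\tau^2),
\qquad \zeta^{(l)}=\sum_{j=2}^m\frac{x_j^{(l)}}{x_1^{(l)}}\,b_j .
\]
Here we used $\|J_{s_l}\|_{\rm op}\le\tau^2\eta_s$. So $y^{(1)}\to p_s$. For $l\ge2$, the vectors $(y^{(l)}-y^{(1)})/\tau$ converge to the values of $\zeta^{(l)}-\zeta^{(1)}$ at $\tau=0$. These limits lie in $\cB$, and they are linearly independent because the $x^{(l)}(0)$ are. The span of the training data thus converges to $\cA\oplus\spn\{p_s\}\oplus\cB'$ for some $\cB'\subseteq\cB$.

The limiting error after task $1$ is $w^*=\bar p_0$. The limiting projection at task $s+1$ sends $\bar p_{s-1}$ to $(\cos\theta)\bar p_s$. At the end of Phase 1, the limiting error is therefore $(\cos\theta)^Lf$, for every schedule.

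In Phase 2, replayed samples from $C_0$ add nothing to the span, and those from Phase 1 converge to independent vectors of $\cA$. The limiting span is contained in $C_0\oplus\cA$, which is orthogonal to $f$. The limiting error remains
\[
\hat e_0=(\cos\theta)^Lq_0 .
\]

At step $s$ of Phase 3, the span of the training data converges to a subspace $S_s$. It is spanned by $C_s$, by $w^*$ if $s=L$, by some vectors of $\cA$, and by at most $m$ samples $g_lv_{s_l}+h_l$ with $s_l<s$. The required linear independence holds because the $h_l$ are independent and lie in $D_0\oplus\dots\oplus D_{s-1}$, which is orthogonal to the other spanning vectors. Let $\hat e_s$ be the projection of $\hat e_{s-1}$ onto $S_s^\perp$. Then $\tilde e_T\to\hat e_L$, and $F(\cR)$ converges to a limit $\hat F(\cR)$.

\paragraph{The final rotation.}
Let $\beta_s$ be the norm of the projection of $q_s$ onto $S_s$. Put $\gamma_s=\ip{\hat e_s}{q_s}$ and $\delta_s=\|\hat e_{s-1}-\hat e_s\|$. We have
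\[
q_s=(\cos\theta)q_{s-1}+(\sin\theta)v_{s-1},\qquad \hat e_{s-1}\perp v_{s-1},\qquad \hat e_{s-1}-\hat e_s\in S_s .
\]
Hence $\gamma_s\ge(\cos\theta)\gamma_{s-1}-\beta_s\delta_s$. Iterating, and using $(\cos\theta)^{2L}\ge1-L\theta^2$, gives
\[
1-\gamma_L\le\frac{\pi^2}{4L}+\sum_s\beta_s\delta_s\le\frac{\pi^2}{4L}+\sum_s\beta_s^2+\frac14\sum_s\delta_s^2 .
\]
By Pythagoras, $\sum_s\delta_s^2=\|\hat e_0\|^2-\|\hat e_L\|^2\le1-\gamma_L^2\le2(1-\gamma_L)$. Substituting and rearranging,
\[
1-\gamma_L^2\le2(1-\gamma_L)\le\frac{\pi^2}L+4\sum_s\beta_s^2 .
\]
Since $q_L=c\in C_0$, each task of Phase 2 has limiting loss at least $\gamma_L^2$. Therefore
\begin{equation}\label{eq:limitF}
\hat F(\cR)\ge\Big(1-\frac{2L}{T-1}\Big)\gamma_L^2\ge1-\frac{\pi^2}L-\frac{2L}{T-1}-4\sum_{s=1}^L\beta_s^2 .
\end{equation}

\paragraph{Bounding $\beta_s$.}
Any $y\in S_s$ can be written as $y_0+\sum_l\alpha_l(g_lv_{s_l}+h_l)$, where $y_0$ is orthogonal to $q_s$ and to $D_0,\dots,D_{s-1}$. Let $H$ have columns $h_l$, and let $g'_l=g_l\ip{q_s}{v_{s_l}}$. Then $\ip{q_s}{y}=\ip{g'}{\alpha}$ and $\|y\|\ge\|H\alpha\|$. Consequently
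\begin{equation}\label{eq:beta}
\beta_s^2\le g'^\top(H^\top H)^{-1}g'\le\|g\|^2/s_{\min}(H)^2 .
\end{equation}
If there are no such samples, then $\beta_s=0$. When the samples are grouped by the value of $s_l$, the matrix $H^\top H$ is block diagonal. Each block is the Gram matrix of the coordinates of its $h_l$ in a fixed orthonormal basis of $D_{s_l}$.

Suppose first that $K=m(L^2+2)$ and that $\cR$ is fixed. Then $g'$ is independent of $H$, and (G2) gives
\[
\E\beta_s^2\le\frac m{K-m-1}\le\frac1{L^2}.
\]
By \eqref{eq:limitF}, $\E\hat F(\cR)\ge1-(\pi^2+4)/L-2L/(T-1)$.

Now suppose that $K=m\Lambda$ with $\Lambda=\lceil256L^2\ln T\rceil$. Since $T\ge4L\ge8$, we have $\Lambda\le T^4$. Put $u=\sqrt K/(4L)$, so that $u\ge\sqrt m$ and $e^{-u^2/2}\le T^{-8m}$. The tasks $C_0,\dots,C_{L-1}$ supply at most $2TK$ samples in total. These have at most $(2eT\Lambda)^m\le(2eT^5)^m$ subsets of size $m$. For each subset, apply (G3) to the vector of its $g$-coordinates and to the $K\times m$ matrix of its $h$-coordinates. Outside an event of probability
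\[
2(2eT^{-3})^m\le1/T,
\]
every such vector has norm at most $2u$, and every such matrix has smallest singular value at least $\sqrt K-2u$. Both bounds pass to smaller subsets, and hence to the blocks of $H$. By \eqref{eq:beta}, simultaneously for all schedules and all $s$,
\[
\beta_s\le\frac{2u}{\sqrt K-2u}=\frac1{2L-1}\le\frac1L .
\]
Since $\hat F\ge0$ always, \eqref{eq:limitF} gives
\[
\E\min_{\cR}\hat F(\cR)\ge1-\frac{\pi^2+4}L-\frac{2L}{T-1}-\frac1T .
\]

\paragraph{Choosing $\tau$.}
In both cases the lower bound is strictly larger than $1-14/L-3L/T$, because $\pi^2+4<14$ and $2L/(T-1)+1/T<3L/T$. There are finitely many schedules, and $0\le F\le1$. By bounded convergence, the claimed inequalities hold for all sufficiently small $\tau>0$. \qed

\subsection{Proof of Proposition~\ref{prop:ceiling}}

Set $\tilde e_0=w^*$ and $\gamma=1-\|\tilde e_T\|^2=\sum_t\|\tilde e_{t-1}-\tilde e_t\|^2$. Since $F(\cR)\le1-\gamma$, we may assume that $\gamma\le1/(2\sqrt T)$. The vector $\tilde e_{T-j}$ is orthogonal to $U_{T-j}$. For $1\le j\le\lfloor\sqrt T\rfloor$, the Cauchy--Schwarz inequality therefore gives
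\[
\|\Pi_{T-j}\tilde e_T\|^2\le\|\tilde e_T-\tilde e_{T-j}\|^2\le j\gamma\le\tfrac12 .
\]
Every other task has loss at most $1$. Thus $1-F(\cR)\ge\lfloor\sqrt T\rfloor/(2(T-1))\ge1/(4\sqrt T)$. \qed

\subsection{Proof of Theorem~\ref{thm:two}}

We need one elementary inequality.

\begin{lemma}\label{lem:super}
If $y_1,\dots,y_n>0$, then $\sum_jy_j^{3/2}/(1+y_j)\le\prod_j(1+y_j)^{1/2}$.
\end{lemma}

\begin{proof}
Write $1+y_j=e^{2s_j}$. The $j$th summand is $\varphi(s_j)$, where $\varphi(s)=e^s(1-e^{-2s})^{3/2}$. For $s>0$,
\[
(\ln\varphi)'(s)=1+\frac3{e^{2s}-1}\ge\coth s\ge\frac1s .
\]
So $\varphi(s)/s$ is nondecreasing, and $\sum_j\varphi(s_j)\le\varphi(\sum_js_j)\le e^{\sum_js_j}$.
\end{proof}

\paragraph{The upper bound (b).}
By Lemma~\ref{lem:coords}, $F_0\le\max_i\lambda_i(1-\lambda_i)\le1/4$. The same argument applies when $U_2$ is replaced by the span of $U_2$ and the replayed samples. Hence $F_m\le1/4$.

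For the other bound we may assume $m<k$. Use the notation of Lemma~\ref{lem:reduce}, condition on $\mu$, and fix $b>0$. By \eqref{eq:laplace} and (G1),
\[
\E_\xi\frac{Z'}{(b+Z)^2}=\frac14\int_0^\infty te^{-bt/2}\prod_j(1+t\mu_j)^{-1/2}\sum_j\frac{\mu_j^2}{1+t\mu_j}\,dt .
\]
Since $\mu_j\le1$, we have $\mu_j^2\le t^{-3/2}(t\mu_j)^{3/2}$. Lemma~\ref{lem:super} with $y_j=t\mu_j$ bounds the right side by
\[
\frac14\int_0^\infty t^{-1/2}e^{-bt/2}\,dt=\sqrt{\frac\pi{8b}} .
\]
Taking $b=\lambda_iX$ in \eqref{eq:chi} gives $c_i(m)\le1+\kappa_m/\sqrt{\lambda_i}$. By \eqref{eq:diag} and Cauchy--Schwarz,
\[
F_m\le F_0+\kappa_m\sum_i\frac{r_i^2}{\sqrt{\lambda_i}}\le F_0+\kappa_m\sum_i|r_i||z_i|\le F_0+\kappa_m\sqrt{F_0}.
\]

\paragraph{Construction.}
Let $2\le k\le d-1$ and $0<\lambda<1$. For orthonormal vectors $v_1,\dots,v_{k+1}$, take
\[
U_1=\spn\{v_1,\dots,v_{k-1},\sqrt\lambda\,v_k+\sqrt{1-\lambda}\,v_{k+1}\},\qquad U_2=\spn\{v_{k+1}\},
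\]
and $n_1=k$. For $k=d-1$ this is the pair of \citet{mahdaviyeh25}. Its spectrum is $(1,\dots,1,\lambda)$, and $w^\circ=\sqrt{1-\lambda}\,v_k-\sqrt\lambda\,v_{k+1}$. Choose the $v_j$ so that $w^\circ=w^*$. For $i=k$, \eqref{eq:interlace} forces every $\mu_j$ to equal $1$. Therefore, for $1\le m<k$,
\begin{equation}\label{eq:pair}
F_0=\lambda(1-\lambda),\qquad
F_m=F_0\,\E\frac{Y(X+Y)}{(\lambda X+Y)^2}\ge(1-\lambda)\,\E\frac{\lambda XY}{(\lambda X+Y)^2},
\end{equation}
where $X\sim\chi^2_m$ and $Y\sim\chi^2_{k-m}$ are independent.

\paragraph{Part (a).}
Take $k=d-1$. As $\lambda\downarrow0$, monotone convergence and the strict form of Jensen's inequality give
\[
\frac{F_m}{F_0}\to1+m\,\E\frac1Y>1+\frac m{k-m}=\frac{d-1}{d-1-m},
\]
where the limit may be infinite. There are finitely many values of $m$, so one small $\lambda$ works for all of them. Every pair has $k\le d-1$, so the last claim of (a) follows from Lemma~\ref{lem:coords}.

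\paragraph{Part (c).}
The upper bounds follow from (b). Indeed, $F_0\le1/4$ gives $F_0\le\sqrt{F_0}/2$, and $\frac12+\sqrt{\pi/8}<\frac65$.

For the lower bounds, take $k=m+1$, so that $Y=g^2$ with $g\sim N(0,1)$. Given $X$, substitute $g=s\sqrt{\lambda X}$ in \eqref{eq:pair}, and then apply (G1) with $p=1/2$. This gives
\begin{equation}\label{eq:lower}
F_m\ge(1-\lambda)\sqrt{\frac\lambda{2\pi}}\;\E\sqrt X\int_{-\infty}^\infty\frac{s^2}{(1+s^2)^2}\,(1+\lambda s^2)^{-(m+1)/2}\,ds .
\end{equation}
As $\lambda\downarrow0$, the integral tends to $\pi/2$. Taking $\lambda=\phi$ proves that $\liminf_{\phi\downarrow0}\Phi_{m,d}(\phi)/\sqrt\phi\ge\kappa_m$.

For general $\phi$, take $\lambda=\min\{\phi,1/(4m)\}$. On $|s|\le2$ the last factor in the integral is at least $e^{-1}$, and
\[
\int_{-2}^2\frac{s^2}{(1+s^2)^2}\,ds=\arctan2-\frac25>0.7 .
\]
H\"older's inequality gives $\E\sqrt X\ge(\E X)^{3/2}/(\E X^2)^{1/2}\ge\sqrt{m/3}$. So \eqref{eq:lower} yields
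\[
F_m\ge\frac34\cdot\frac{0.7}{e\sqrt{6\pi}}\sqrt{m\lambda}\ge\frac{\sqrt{m\lambda}}{25}\ge\frac1{50}\min\{1,\sqrt{m\phi}\}.
\]

\paragraph{Part (d).}
Take $k=d-1$ and $\lambda=(k-m)/m$. Then $\lambda\to0$, so $F_0\to0$. Both $m$ and $k-m$ tend to infinity, so $\lambda X/Y\to1$ in probability. By bounded convergence, the last expression in \eqref{eq:pair} tends to $1/4$. Part (b) gives the matching upper bound. \qed

\subsection{Proofs of Theorem~\ref{thm:benign} and Proposition~\ref{prop:tests}}

Write $\Delta(x)=\frac14\int_0^\infty t\,\psi_x(t)N_x(t)\,dt$, where
\[
\psi_x(t)=\prod_j(1+tx_j)^{-1/2},\qquad N_x(t)=\sum_jh_t(x_j),\qquad h_t(v)=\frac{v(v-2)}{1+tv}.
\]
Direct differentiation gives
\begin{equation}\label{eq:cross}
\frac d{dt}\big[(1+2t)N_x(t)\big]=-\sum_j\frac{x_j(x_j-2)^2}{(1+tx_j)^2}\le0 .
\end{equation}
So $N_x$ changes sign at most once, from positive to negative.

\begin{lemma}[Comparison]\label{lem:compare}
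Let $x\in[1,\infty)^n$, $y\in(0,\infty)^n$ and $\sigma\ge1$. Suppose that for each $j$, either $y_j=1$ or $1\le\sigma y_j\le x_j$. If $\Delta(x)\le0$, then $\Delta(y)\le0$.
\end{lemma}

\begin{proof}
The function $h_t(v)/v$ is increasing on $(0,\infty)$, since its derivative is $(1+2t)/(1+tv)^2$. The function $h_t$ is increasing on $[1,\infty)$, since $h_t'(v)=(tv^2+2v-2)/(1+tv)^2$. If $1\le\sigma y_j\le x_j$, these facts give
\[
\sigma h_t(y_j)\le h_t(\sigma y_j)\le h_t(x_j).
\]
If $y_j=1$, then $\sigma h_t(1)\le h_t(1)\le h_t(x_j)$, because $h_t(1)<0$. Summing over $j$ gives $\sigma N_y(t)\le N_x(t)$ for all $t\ge0$.

In both cases $y_j\le x_j$. Hence the ratio $q(t)=\psi_y(t)/\psi_x(t)$ is positive and nondecreasing, with a finite limit $q(\infty)$. By \eqref{eq:cross}, there is $t_0\in[0,\infty]$ such that $N_x\ge0$ on $(0,t_0)$ and $N_x\le0$ on $(t_0,\infty)$. On both intervals, $q(t)N_x(t)\le q(t_0)N_x(t)$. Therefore
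\[
\sigma\Delta(y)\le\frac14\int_0^\infty t\,\psi_x(t)\,q(t)N_x(t)\,dt\le q(t_0)\Delta(x)\le0 .\qedhere
\]
\end{proof}

\begin{lemma}[Sign of $\Delta$]\label{lem:sign}
Let $x\in[1,\infty)^n$ with $n\ge3$. Put $a_j=x_j-1$, $V=\sum_ja_j^2$ and $a=\max_ja_j$. If $V\le n$, then $\Delta(x)\le0$. If $V\ge n+4a$, then $\Delta(x)>0$.
\end{lemma}

\begin{proof}
We have $N_x(0)=V-n$, so the first claim follows from \eqref{eq:cross}.

For the second, note that $a>0$. Substitute $s=t/(1+t)$, so that $1+tx_j=(1+t)(1+sa_j)$. This shows that $\Delta(x)$ is a positive multiple of
\[
\E\sum_j\frac{a_j^2-1}{1+sa_j},
\]
where $s\in(0,1)$ has density proportional to $s(1-s)^{n/2-2}\prod_j(1+sa_j)^{-1/2}$. This is the $\mathrm{Beta}(2,n/2-1)$ density multiplied by a decreasing function, so $\E s\le4/(n+2)$. By Jensen's inequality,
\[
\E\sum_j\frac{a_j^2-1}{1+sa_j}\ge\E\frac V{1+sa}-n\ge\frac V{1+4a/(n+2)}-n>\frac V{1+4a/n}-n\ge0 .\qedhere
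\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:benign}]
Clearly (i) implies (ii).

Suppose that (iii) fails. By Lemma~\ref{lem:sign}, some $\rho_j$ exceeds $1$, so $k\ge2$ and $\lambda_k<1$. For $i=k$ and $m=1$, \eqref{eq:interlace} gives $\mu_j=\lambda_j$, and hence $\nu=\rho$. By Lemma~\ref{lem:coords} and \eqref{eq:nu}, the target $w^\circ$ has $F_0>0$ and $F_1=(1+\Delta(\rho))F_0>F_0$. This proves the final statement of the theorem and shows that (ii) implies (iii).

Suppose that (iii) holds. Fix $i$ and $1\le m<k$, and let $\sigma=\rho_i\ge1$. For $j\le k-m$, \eqref{eq:interlace} gives
\[
1\le\sigma\nu_j=\mu_j/\lambda_k\le\rho_j .
\]
The remaining coordinates of $\nu$ equal $1$. Lemma~\ref{lem:compare}, with $x=\rho$ and $y=\nu$, shows that $\Delta(\nu)\le0$ almost surely. Hence $c_i(m)\le1$ by \eqref{eq:nu}, and $F_m\le F_0$ for every target by \eqref{eq:diag}. For $m\ge k$ we have $F_m=0$. This proves (i).
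\end{proof}

For the example $k=2$, write $(X,\xi_1)$ in \eqref{eq:chi} in polar coordinates, with a uniform angle $\vartheta$. Then
\[
c_2(1)=\rho_1^2\,\E\frac{\sin^2\vartheta}{(\cos^2\vartheta+\rho_1\sin^2\vartheta)^2}=\frac{\sqrt{\rho_1}}2 .
\]
The last step follows by differentiating $\E(\cos^2\vartheta+\rho_1\sin^2\vartheta)^{-1}=\rho_1^{-1/2}$ with respect to $\rho_1$.

\begin{proof}[Proof of Proposition~\ref{prop:tests}]
Define two vectors in $\R^{k+2}$, each ending in $m+2$ ones:
\[
\rho^+=(\rho_1,\dots,\rho_{k-m},1,\dots,1),\qquad \rho^-=(\rho_m,\dots,\rho_{k-1},1,\dots,1).
\]
Under the hypothesis of (a), Lemma~\ref{lem:sign} gives $\Delta(\rho^+)\le0$. The last paragraph of the proof of Theorem~\ref{thm:benign} then applies to this $m$, with $\rho^+$ in place of $\rho$, and gives $F_m\le F_0$.

Under the hypothesis of (b), we have $\lambda_k<1$, and Lemma~\ref{lem:sign} gives $\Delta(\rho^-)>0$. For $i=k$, \eqref{eq:interlace} shows that $1\le\rho^-_j\le\nu_j$ for all $j$. If $\Delta(\nu)\le0$, then Lemma~\ref{lem:compare} with $x=\nu$, $y=\rho^-$ and $\sigma=1$ would give $\Delta(\rho^-)\le0$. So $\Delta(\nu)>0$ almost surely. Hence $c_k(m)>1$, and $F_m>F_0$ for the target $w^\circ$.

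Finally, $\omega^2\le k+2$ implies the hypothesis of (a) for every $m<k$. If $\omega\ge2+\sqrt{k+6}$, then $\omega^2\ge k+2+4\omega\ge k+2+4(\rho_1-1)$, which is the hypothesis of (b) for $m=1$.
\end{proof}

\end{document}
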